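\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[capitalise]{cleveref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{question}{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\BB}{\mathrm{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle#1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

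\title{Approximation classes of mixtures in Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which probability measures can be approximated at a prescribed rate in the Wasserstein-$p$ distance by mixtures, that is, by convex combinations of bumps of a common width $h$. Every measure admits the rate $h$. We prove three sets of results on faster rates, with no a priori assumption on the measure. First, for B-splines of order $m$ on shifted grids, on $\R^d$ or a bounded Lipschitz domain, and for $0<s<m$, the rate $h^{1+s}$ holds if and only if the measure has a density $f$ whose complex power $f^{1/p+\ii}$ lies in the Besov space $B^s_{p,\infty}$. The same condition characterizes the rate $h^s$ in the Hellinger-$p$ distance. At the endpoint, pixel approximation has $\W_2$ error $O(h^2)$ exactly when the Fisher information is finite. Second, the characterization holds for the positive cones of principal shift-invariant spaces, up to the order and the regularity of the generator. Third, the approximation exponent of any measure by Gaussian mixtures is one plus the Besov exponent of $f^{1/p+\ii}$. The proofs combine a Campanato theorem for the Wasserstein distance, the fact that a logarithmic spiral contains no polynomial arc, and one step of the EM algorithm.
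\end{abstract}

\maketitle

\section{Introduction}

Since the work of Jackson and Bernstein, the theory of an approximation method has had two halves. A direct theorem turns smoothness into a rate, and an inverse theorem recovers the same smoothness from the rate. For splines of mesh size $h$ in $\LL_p$, the two halves meet in the Besov space $B^s_{p,\infty}$: in the appropriate range of $s$, it consists of exactly the functions with error $O(h^s)$ \cite{DL}.

Hamm and Khurana \cite{HK} proposed a parallel theory for probability measures, in which the error of a structured class $\cM$ is
\[\dist(\mu,\cM)_{\W_p}:=\inf_{\nu\in\cM}\W_p(\mu,\nu).\]
They proved that $\LL_p$ rates carry over to $\W_p$ for densities bounded away from zero on a bounded Lipschitz domain, and that for $p>1$ the underlying inequality fails without the lower bound. They also showed that every measure is within $2h$ of a convex combination of bumps carried by Voronoi cells of mesh norm $h$.

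This last approximant is a \emph{mixture}. So are histograms, splines with nonnegative B-spline coefficients, kernel density estimators with nonnegative kernels, and Gaussian mixture models. If $\cM_h$ is such a class, with bumps of width $h$, then the error is always $O(h)$. Two questions remain.

\begin{question}\label{Q:Class}
Given $s>0$, which measures $\mu$ satisfy $\dist(\mu,\cM_h)_{\W_p}=O(h^{1+s})$?
\end{question}

\begin{question}\label{Q:Transfer}
Is there a transfer principle between $\W_p$ approximation of measures and $\LL_p$ approximation of functions that works in both directions and needs no lower bound?
\end{question}

The purpose of this paper is to answer both questions. The function whose $\LL_p$ rates govern the $\W_p$ rates of $\mu=f\dd x$ is
\[f^{1/p+\ii}=f^{1/p}e^{\ii\log f},\qquad \ii=\sqrt{-1},\]
with the value $0$ where $f=0$.

\subsection{Mixtures of splines}

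Let $\Omega$ be $\R^d$ or a bounded connected Lipschitz domain. Let $\cM_{h,a}$ consist of the probability densities on $\Omega$ that are nonnegative combinations of the tensor product B-splines of order $m$ on the grid $h(\Z^d+a)$. We use the $2^d$ shifts $a\in\{0,\frac12\}^d$, so that a singularity cannot hide on the grid lines.

\begin{theorem}[Informal statement of \Cref{THM:Splines}]\label{THM:IntroSplines}
Let $p\in[1,\infty)$ and $0<s<m$. For a probability measure $\mu$ on $\overline\Omega$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\max_a\dist(\mu,\cM_{h,a})_{\W_p}=O(h^{1+s})$;
\item $\mu=f\dd x$ and $\max_a\inf_{g\in\cM_{h,a}}\|f^{1/p}-g^{1/p}\|_{\LL_p(\Omega)}=O(h^s)$;
\item $\mu=f\dd x$ and $f^{1/p+\ii}\in B^s_{p,\infty}(\Omega)$.
\end{enumerate}
\end{theorem}

The full statement is a two-sided estimate for every $B^s_{p,q}$ norm. For pixels ($m=1$) we also identify the endpoint class: the $\W_2$ error is $O(h^2)$ if and only if $\mu$ has finite Fisher information (\Cref{COR:Pixels}).

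For $s<1$ the imaginary part of the exponent can be dropped, but in general it cannot. The density proportional to $x^4e^{-x^2}$ has a square root in the Schwartz class, yet its $\W_2$ approximation exponent is only $\frac72$, however large $m\geq3$ is. The reason is that a mixture cannot imitate a zero on scales below $h$. The complex power detects this obstruction. It takes values in a logarithmic spiral, so it can be close to a polynomial only where it is nearly constant.

\subsection{Mixtures from shift-invariant spaces}

On a single ladder of grids, the regularity of the generator limits the inverse theorem, as it does in $\LL_p$. The relevant regularity is again that of the complex power.

\begin{theorem}[Informal statement of \Cref{THM:Ladder}]
Let $\phi$ be a bounded, compactly supported probability density satisfying the Strang--Fix conditions of order $m$, with $\phi^{1/p+\ii}\in B^\sigma_{p,\infty}(\R^d)$. Then the equivalences of \Cref{THM:IntroSplines} hold for mixtures of the functions $\phi(\cdot/h-k)$, $k\in\Z^d$, whenever $0<s<\min\{m,\sigma\}$.
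\end{theorem}

\subsection{Gaussian mixtures}

Let $\cG_h$ be the class of all mixtures of Gaussians with covariance $h^2I$. It contains every mixture of Gaussians whose covariances are at least $h^2I$.

\begin{theorem}[Informal statement of \Cref{THM:Kernels,COR:Gaussian}]
Let $s>0$. If $\mu=f\dd x$ and $f^{1/p+\ii}\in B^s_{p,\infty}(\R^d)$, then $\dist(\mu,\cG_h)_{\W_p}=O(h^{1+s})$. Conversely, any measure with this rate has a density $f$ with $f^{1/p+\ii}\in B^{s'}_{p,\infty}(\R^d)$ for all $0<s'<s$.
\end{theorem}

Here the converse is false for $s'=s$ (\Cref{PROP:Endpoint}).

\subsection{Prior Work}

For densities bounded below, a gain of one order over the $\LL_p$ rate follows from the comparison of $\W_p$ with negative norms due to Peyre \cite{Peyre} and to Niles-Weed and Berthet \cite{NWB}. The latter also show that no reasonable norm of $f-g$ controls $\W_p$ for general densities when $p>1$. For H\"older densities of order $\alpha<1$ that may vanish, their histogram analysis involves the exponent $1+\alpha/p$, which agrees with our results because $f^{1/p}$ is then H\"older of order $\alpha/p$. Catala et al.~\cite{CHKW} study first-order $\W_1$ approximation of arbitrary measures by trigonometric polynomials.

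Approximation with nonnegative coefficients goes back at least to Lorentz \cite{Lorentz}. De Boor and Daniel \cite{dBD} showed that nonnegative B-spline coefficients can limit the order of approximation of a smooth nonnegative function to $h^2$. Our results say exactly which densities attain each order in Wasserstein and Hellinger distance.

The closest direct theorems come from Bayesian density estimation. Following Ghosal and van der Vaart \cite{GvdV} and Rousseau \cite{Rousseau}, Kruijer, Rousseau, and van der Vaart \cite{KRV} and Shen, Tokdar, and Ghosal \cite{STG} obtained the Hellinger rate $h^s$ for location mixtures, for every $s$. They assume local H\"older regularity together with moment bounds on logarithmic derivatives. We borrow their idea of correcting the mixing density by a differential operator. Their conditions are sufficient only, and we compare them with ours in \Cref{SEC:Examples}. We know of no earlier inverse theorem of the present kind, in either distance.

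Our flat polynomials are a local form of the flatness condition of Ray and Schmidt-Hieber \cite{RSH} (see also \cite{Jiang}), who proved that flat H\"older functions have smooth roots. Sobolev regularity of roots was studied by Lions and Villani \cite{LV}. The iteration across scales follows Campanato \cite{Campanato}. \Cref{LEM:Transport} is a variant, for general $p$ and polynomial tails, of an inequality of Liu \cite[(1.3)]{Liu}. The reweighting in \Cref{SEC:DirectProof} is the EM update for mixing proportions \cite{DLR}.

\subsection{Outline}
\Cref{SEC:Background} collects notation and known facts. \Cref{SEC:Local} relates the regularity of $f^{1/p+\ii}$ to a weak form of local approximation. \Cref{SEC:Direct} proves a direct theorem for general mixture schemes, and \Cref{SEC:Classes} proves the matching inverse theorems and gives examples. A conclusion follows.

\section{Background}\label{SEC:Background}

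\subsection{Notation}

Throughout, $1\leq p<\infty$, $\frac1p+\frac1{p'}=1$, $1\leq q\leq\infty$, and $z:=\frac1p+\ii$. We write $\br{x}:=(1+|x|^2)^{1/2}$ and $t_j:=2^{-j}$. For an integer $r\geq1$, $\Pi_r$ denotes the complex polynomials of total degree less than $r$. Constants in $\lesssim$ and $\asymp$ may depend on $\Omega$, on the exponents, and on the kernel or scheme constants, but not on the target measure or the scale. We identify a density with its measure.

The set $\Omega$ is $\R^d$ or a bounded connected Lipschitz domain, and $\Omega(x,t):=\Omega\cap\BB(x,t)$. We use three standard properties.
\begin{enumerate}[(D1)]
\item There is $\kappa>0$ such that $\Omega(x,t)$ contains a ball of radius $\kappa t$ whenever $x\in\overline\Omega$ and $t\leq1$.
\item Any $x,y\in\Omega$ are joined by a path in $\Omega$ of length at most $C|x-y|$.
\item For $1<b<\infty$, $x\in\Omega$, $t>0$, and $u\in\W^{1,b}(\Omega)$,
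\[\inf_c\|u-c\|_{\LL_b(\Omega(x,t))}\lesssim t\|\nabla u\|_{\LL_b(\Omega(x,Ct))}.\]
\end{enumerate}
We abbreviate $\|\cdot\|_p:=\|\cdot\|_{\LL_p(\Omega)}$. A positive function $G$ is \emph{$n$-tempered at scale $t$} if $G(y)\lesssim\br{(x-y)/t}^nG(x)$ for all $x,y$ in its domain.

\subsection{Besov spaces}

For a nonnegative function $e$ of the scale, put
\[\|e\|_{s,q}:=\big\|(2^{js}e(t_j))_{j\geq0}\big\|_{\ell_q}.\]
By the discrete Hardy inequalities, replacing $e(t_j)$ with $\sum_{l\geq j}e(t_l)$ is a bounded operation for this norm if $s>0$. The same is true of $\sum_{l\leq j}2^{-(j-l)r}e(t_l)$ if $s<r$.

The space $B^s_{p,q}(\Omega)$ consists of restrictions of complex-valued functions in $B^s_{p,q}(\R^d)$. Define
\[\osc_{r,p}u(x,t):=\min_{R\in\Pi_r}\Big(t^{-d}\int_{\Omega(x,t)}|u-R|^p\Big)^{1/p}.\]
For $0<s<r$ we have, by \cite[Theorem 1.6]{Shvartsman},
\begin{equation}\label{EQN:Besov}
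\|u\|_{B^s_{p,q}(\Omega)}\asymp\|u\|_p+\big\|\,t\mapsto\|\osc_{r,p}u(\cdot,t)\|_p\big\|_{s,q}.
\end{equation}
For a probability measure $\mu$ on $\overline\Omega$, we set
\[[\mu]_{s,q}:=\|f^z\|_{B^s_{p,q}(\Omega)}\quad\text{if }\mu=f\dd x,\]
and $[\mu]_{s,q}:=\infty$ if $\mu$ has no density. Since $\|f^z\|_p=1$, always $[\mu]_{s,q}\gtrsim1$.

\subsection{Optimal Transport}

For finite measures of equal mass, $\W_p(\mu,\nu)^p$ is the infimum of $\int|x-y|^p\dd\pi$ over their couplings $\pi$. We allow the value $\infty$ and assume no moments. The Hellinger-$p$ distance is $\HH_p(f,g):=\|f^{1/p}-g^{1/p}\|_p$; for general measures it is computed with respect to any dominating measure. Both $\W_p^p$ and $\HH_p^p$ are subadditive under sums and integrals of pairs of measures. For $\W_p$ one adds couplings, and for $\HH_p$ this is Minkowski's inequality. We often use
\begin{equation}\label{EQN:Roots}
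|a-b|\asymp|a^{1/p}-b^{1/p}|\max\{a,b\}^{1/p'},\qquad a,b\geq0,
\end{equation}
and the bound \cite[Theorem 6.15]{Villani}
\begin{equation}\label{EQN:TV}
\W_p(\rho,\tau)^p\leq2^{p-1}\int|x-x_0|^p|\rho-\tau|\dd x.
\end{equation}
The next lemma is known \cite{Peyre,Ledoux}, and we recall its short proof.

\begin{lemma}\label{LEM:Dynamic}
Let $p>1$, and let $\rho,\tau$ be probability densities with finite $p$-th moments. If $|\int u(\rho-\tau)|\leq A\|\nabla u\|_{\LL_{p'}(\tau)}$ for all $u\in C_c^\infty(\R^d)$, then $\W_p(\rho,\tau)\leq pA$.
\end{lemma}

\begin{proof}
The Hahn--Banach theorem gives a field $v$ with $\rho-\tau=-\nabla\cdot(v\tau)$ and $\|v\|_{\LL_p(\tau)}\leq A$. The curve $\rho_\theta=(1-\theta)\tau+\theta\rho$ solves the continuity equation with velocity $v\tau/\rho_\theta$, whose $\LL_p(\rho_\theta)$ norm is at most $(1-\theta)^{-1/p'}A$. Integrate over $\theta\in(0,1)$ and apply \cite[Theorem 8.3.1]{AGS}.
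\end{proof}

\section{Local approximation by flat polynomials}\label{SEC:Local}

Fix $r\geq1$. In this section $x\in\Omega$ and $0<t\leq1$; when $\Omega=\R^d$, every $t>0$ is allowed.

\subsection{Flat polynomials}

The \emph{jet} of $R\in\Pi_r$ at $(x,t)$ is
\[J_{x,t}R:=\big((4dt)^{|\alpha|}\partial^\alpha R(x)\big)_{|\alpha|<r}.\]
For a jet $a$, put
\[\|a\|:=\max_\alpha|a_\alpha|,\qquad\gamma(a):=\max_{\alpha\neq0}\big(|a_\alpha|/\|a\|\big)^{1/|\alpha|},\qquad\Gamma(a):=\|a\|\gamma(a)^r,\]
with $\gamma(a):=0$ if $a=0$ or $r=1$. We have $J_{x,t/2}=TJ_{x,t}$, where $(Ta)_\alpha:=2^{-|\alpha|}a_\alpha$. By (D1) and equivalence of norms, $\|J_{x,t}R\|\asymp t^{-d/p}\|R\|_{\LL_p(\Omega(x,t))}$.

\begin{definition}
A jet $a$ is \emph{dominated} if $|a_0|=\|a\|$. A real polynomial $P\in\Pi_r$ is \emph{flat at $(x,t)$} if $P(x)\geq0$ and $J_{x,t}P$ is dominated.
\end{definition}

The polynomials that are flat at $(x,t)$ form a closed convex cone containing $0$. This convexity is what ties them to mixtures.

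\begin{lemma}\label{LEM:Jets}
Let $a=J_{x,t}R$ be dominated, and write $\gamma=\gamma(a)$.
\begin{enumerate}[(i)]
\item On $\BB(x,t)$ we have $|R-R(x)|\leq\frac13|R(x)|$ and $|\partial^\alpha R|\leq\frac43(\gamma/4dt)^{|\alpha|}|R(x)|$. In particular, a polynomial flat at $(x,t)$ is flat at $(y,t/2)$ for each $y\in\BB(x,t)$.
\item Let $a\neq0$, let $F$ be smooth near the disc $\{|v-1|\leq\frac13\}\subset\mathbb C=\R^2$, and let $u=F(R/R(x))$. Then $|\partial^\alpha u|\leq C_F(\gamma/t)^{|\alpha|}$ on $\BB(x,t)$ for $|\alpha|\leq r$. Hence, on that ball, $u$ is within $C_F\gamma^r$ of its Taylor polynomial in $\Pi_r$ at $x$.
\item For any sequence of dominated jets $a^0,a^1,\dots$,
\[\Gamma(a^j)\lesssim2^{-jr}\|a^0\|+\sum_{l<j}2^{-(j-l)r}\|a^{l+1}-Ta^l\|.\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), expand at $x$ and use $\sum_\beta(4d)^{-|\beta|}/\beta!=e^{1/4}<\frac43$. Part (ii) follows from (i) and the chain rule. For (iii), note that if $b\geq1$, then $(u,v)\mapsto u^{1-b}v^b$ has bounded gradient on $\{0\leq v\leq u\}$. Thus $\Gamma$ is Lipschitz. Since $\Gamma(Ta)=2^{-r}\Gamma(a)$ for dominated $a$, we get $\Gamma(a^{l+1})\leq2^{-r}\Gamma(a^l)+C\|a^{l+1}-Ta^l\|$, which we iterate.
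\end{proof}

\subsection{Weak and strong local errors}

For measures on $\overline\Omega$, define two local pseudometrics by
\begin{align*}
\eta_{x,t}(\mu,\nu)&:=t^{-d/p}\,\HH_p\big(\mu|_{\BB(x,t)},\nu|_{\BB(x,t)}\big),\\
\omega_{x,t}(\mu,\nu)&:=t^{-d/p}\sup_\zeta\big|\|\zeta\|_{\LL_p(\mu)}-\|\zeta\|_{\LL_p(\nu)}\big|.
\end{align*}
The supremum is over $\frac1t$-Lipschitz functions $\zeta\geq0$ that vanish outside $\BB(x,t)$. A polynomial flat at $(x,t)$ is regarded as a density on $\Omega(x,t)$.

\begin{lemma}\label{LEM:Distances}
Let $P,P'$ be flat at $(x,t)$.
\begin{enumerate}[(i)]
\item We have $\omega_{x,t}\leq\eta_{x,t}$, $\|\eta_{\cdot,t}(\mu,\nu)\|_p\lesssim\HH_p(\mu,\nu)$, and $\|\omega_{\cdot,t}(\mu,\nu)\|_p\lesssim t^{-1}\W_p(\mu,\nu)$. If $|y-x|\leq t/2$, then $\omega_{y,t/2}\lesssim\omega_{x,t}$ and $\eta_{y,t/2}\lesssim\eta_{x,t}$.
\item Let $\omega=\omega_{x,t}(\mu,P)$, and let $\psi$ be real, $\frac1t$-Lipschitz, and zero outside $\BB(x,t/2)$. Then
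\[t^{-d}\mu(\BB(x,t/2))\lesssim(P(x)^{1/p}+\omega)^p,\qquad t^{-d}\Big|\int\psi\dd(\mu-P)\Big|\lesssim\omega\,(P(x)^{1/p}+\omega)^{p-1}.\]
\item Let $a,a'$ be the jets of $P,P'$, and put $\widehat a:=a_0^{-1/p'}a$, with $\widehat0:=0$. Then
\[\|\widehat a-\widehat{a'}\|\asymp\omega_{x,t}(P,P')\asymp\sup_{\BB(x,t)}|P^{1/p}-P'^{1/p}|.\]
\end{enumerate}
\end{lemma}

\begin{proof}
Proof of (i): The first bound is Minkowski's inequality, since $0\leq\zeta\leq1$, and the second is Fubini's theorem. For a coupling $\pi$, Minkowski's inequality in $\LL_p(\pi)$ gives
\[\omega_{x,t}(\mu,\nu)^p\leq t^{-d-p}\int|y-y'|^p\big(\mathbf 1_{\BB(x,t)}(y)+\mathbf 1_{\BB(x,t)}(y')\big)\dd\pi(y,y').\]
Integrating in $x$ gives the third. Finally, $\BB(y,t/2)\subset\BB(x,t)$, and if $\zeta$ is admissible at $(y,t/2)$, then $\zeta/2$ is admissible at $(x,t)$.

Proof of (ii): The function $\chi=\min\{\frac12,(1-|\cdot-x|/t)_+\}$ is admissible and equals $\frac12$ on $\BB(x,t/2)$. This gives the first bound. Since $|\psi|\leq\frac12$, the function $\zeta=(\chi^p+2^{-p}\psi)^{1/p}$ is also admissible. Write $\psi=2^p(\zeta^p-\chi^p)$ and apply \eqref{EQN:Roots} to the integrals of each term.

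Proof of (iii): By symmetry and homogeneity, assume $a_0=1\geq a_0'$. Then $\widehat a=a$, and
\[\|\widehat{a'}-a'\|=(a_0')^{1/p}-a_0'\leq1-a_0'\leq\min\{\|a-a'\|,\ p\|\widehat a-\widehat{a'}\|\}.\]
Hence $\|\widehat a-\widehat{a'}\|\asymp\|a-a'\|$. As $P\geq\frac23$ on the ball, (i) and \eqref{EQN:Roots} give
\[\omega_{x,t}(P,P')\lesssim\sup_{\BB(x,t)}|P^{1/p}-P'^{1/p}|\lesssim\|a-a'\|\leq2.\]
Conversely, apply (ii) to all $\psi$ vanishing outside a ball of radius $\kappa t/2$ in $\Omega(x,t/2)$. By equivalence of norms on $\Pi_r$, we get $\|a-a'\|\lesssim\omega_{x,t}(P,P')$.
\end{proof}

For a probability measure $\mu$ and a probability density $f$, the \emph{weak} and \emph{strong errors} at scale $t$ are
\[V_\mu(t):=\Big\|\min_P\omega_{\cdot,t}(\mu,P)\Big\|_p,\qquad S_f(t):=\Big\|\min_P\eta_{\cdot,t}(f,P)\Big\|_p,\]
where at the point $x$ the minimum is over $P$ flat at $(x,t)$. The functions being minimized are continuous in $x$ and the jet, and coercive in the jet. Thus minimizers exist and can be chosen measurably. Comparison with $P=0$ shows that any minimizer satisfies
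\begin{equation}\label{EQN:MinimizerSize}
P(x)\lesssim t^{-d}\mu(\BB(x,t)),
\end{equation}
and that $V_\mu,S_f\lesssim1$. By \Cref{LEM:Distances}(i), $V_f\leq S_f$ and
\begin{equation}\label{EQN:Stability}
V_\mu(t)\leq V_\nu(t)+C\min\{t^{-1}\W_p(\mu,\nu),\ \HH_p(\mu,\nu)\}.
\end{equation}

The weak error is therefore stable under transport. The next result, a Campanato theorem, shows that it nevertheless controls the strong error.

\begin{proposition}\label{PROP:Campanato}
If $\sum_jV_\mu(t_j)<\infty$, then $\mu$ has a density $f$, and
\[S_f(t_{j+1})\lesssim\sum_{l\geq j}V_\mu(t_l),\qquad j\geq0.\]
\end{proposition}

\begin{proof}
Let $P^j_x$ be a weak minimizer at $(x,t_j)$, with error $\eps_j(x)$. Put $b^j(x)=\widehat{J_{x,t_j}P^j_x}$ and $u_j(x)=b^j_0(x)=P_x^j(x)^{1/p}$. Both $P_x^j$ and $P_x^{j+1}$ are flat at $(x,t_{j+1})$, so \Cref{LEM:Distances}(i) and (iii) give
\begin{equation}\label{EQN:Increment}
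\|b^{j+1}(x)-Tb^j(x)\|\lesssim\eps_j(x)+\eps_{j+1}(x).
\end{equation}
By \eqref{EQN:MinimizerSize}, $u_0\in\LL_p$. Hence $u_j$ converges in $\LL_p$ and almost everywhere to some $u\geq0$, and $\|u-u_j\|_p\lesssim\sum_{l\geq j}V_\mu(t_l)$.

We first show that $\mu=u^p\dd x$. Let $K\subset\overline\Omega$ be compact, and let $K_j$ be its $t_j$-neighborhood in $\Omega$. By (D1), Fubini's theorem, and \Cref{LEM:Distances}(ii),
\[\mu(K)\lesssim\int_{K_j}t_j^{-d}\mu(\BB(x,t_j/2))\dd x\lesssim\int_{K_j}(u_j+\eps_j)^p\longrightarrow\int_{K\cap\Omega}u^p.\]
Thus $\mu$ has a density $f$. For almost every $x$ we have $\eps_j(x)\to0$, and then \eqref{EQN:Increment} forces $b^j_\alpha(x)\to0$ for $\alpha\neq0$. Consequently $\sup_{\BB(x,t_j)}|P_x^j-u(x)^p|\to0$. Testing with $\zeta=(1-|\cdot-x|/t_j)_+$ at a Lebesgue point of $f$ gives $f(x)=u(x)^p$.

Now let $y\in\Omega(x,t_{j+1})$. Both $P_x^j$ and $P_y^{j+1}$ are flat at $(y,t_{j+1})$, so \Cref{LEM:Distances} gives $|P_x^j(y)^{1/p}-u_{j+1}(y)|\lesssim\eps_j(x)+\eps_{j+1}(y)$. Therefore
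\[\eta_{x,t_{j+1}}(f,P_x^j)^p\lesssim\eps_j(x)^p+t_j^{-d}\int_{\Omega(x,t_{j+1})}\big(\eps_{j+1}+|u-u_{j+1}|\big)^p.\]
Integration in $x$ completes the proof.
\end{proof}

\subsection{Powers of the density}

Let $\Sigma:=\{v^z:v\geq0\}$, a closed logarithmic spiral. The following lemma is the only place where we need $z\notin\R$.

\begin{lemma}\label{LEM:Spiral}
For every $\delta\in(0,1)$ there is $C_\delta$ with the following property. If $u:\Omega(x,t)\to\Sigma$ is measurable, $R\in\Pi_r$, and $a=J_{x,t}R$, then
\[\gamma(a)\leq\delta\qquad\text{or}\qquad\|a\|\leq C_\delta\, t^{-d/p}\|u-R\|_{\LL_p(\Omega(x,t))}.\]
\end{lemma}

\begin{proof}
Rescale so that $x=0$ and $t=1$. Since $v^z\Sigma=\Sigma$ for $v>0$, we may also assume $\|a\|=1$. If the claim fails, then (D1) and compactness produce a polynomial $R$ that maps a ball into $\Sigma$ and whose jet has $\gamma\geq\delta$. In particular, $R$ is not constant. Restricting it to a suitable line, we get a nonconstant polynomial $Q$ of one real variable that maps an interval into $\Sigma\setminus\{0\}$.

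On that interval $Q=v^z$, where $v=|Q|^p$ is smooth and positive. So $Q'/(zQ)=v'/v$ is real there. Being rational, this function is then real on the whole real line away from its poles. But $yQ'(y)/(zQ(y))\to(\deg Q)/z\notin\R$ as $y\to\infty$, a contradiction.
\end{proof}

From now on, for a density $f$, we let $P_x^j$ denote a \emph{strong} minimizer at $(x,t_j)$ and $\eps_j(x)$ its error. Put
\[\Gamma_j(x):=P_x^j(x)^{1/p}\gamma(J_{x,t_j}P_x^j)^r,\qquad S_f^*(t_j):=t_j^r+S_f(t_{j-1})+\|\Gamma_j\|_p\quad(j\geq1),\]
and $S_f^*(1):=1$.

\begin{theorem}\label{THM:Local}
Let $0<s<r$, and let $\mu$ be a probability measure on $\overline\Omega$. Then
\[1+\|V_\mu\|_{s,q}\asymp[\mu]_{s,q}.\]
If $\mu=f\dd x$, and $k\geq1$ satisfies $k>s$, then also
\[[\mu]_{s,q}\asymp1+\|S_f\|_{s,q}\asymp\|S_f^*\|_{s,q}\asymp\|f^{1/p}\|_{B^s_{p,q}(\Omega)}+\|f^{1/(kp)}\|^k_{B^{s/k}_{kp,kq}(\Omega)}.\]
\end{theorem}

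\begin{proof}
\emph{Step 1: the three errors.} By \Cref{PROP:Campanato}, Hardy's inequality, and $V_f\leq S_f$, we may assume $\mu=f\dd x$, and we have $1+\|V_\mu\|_{s,q}\asymp1+\|S_f\|_{s,q}$. Since $\omega\leq\eta$, the bound \eqref{EQN:Increment} also holds for strong minimizers. For these, $\Gamma_j(x)=\Gamma(b^j(x))$. Thus \Cref{LEM:Jets}(iii), \eqref{EQN:MinimizerSize}, and Hardy's inequality give $\|\Gamma_0\|_p\lesssim1$ and $\|S_f^*\|_{s,q}\asymp1+\|S_f\|_{s,q}$.

\emph{Step 2: flat approximation gives regularity of powers.} Let $w\in\mathbb C$ have real part $1/(kp)$ for some $k\geq1$, and write $P=P_x^j$. The map $v\mapsto v^{kpw}$ is Lipschitz on $[0,\infty)$, so
\[|f^w-P^w|^{kp}\lesssim|f^{1/(kp)}-P^{1/(kp)}|^{kp}\leq|f^{1/p}-P^{1/p}|^p.\]
By \Cref{LEM:Jets}(ii), $P^w$ is within $CP(x)^{1/(kp)}\gamma^r\leq C\Gamma_j(x)^{1/k}$ of an element of $\Pi_r$ on $\BB(x,t_j)$. Hence
\[\big(\osc_{r,kp}f^w(x,t_j)\big)^k\lesssim\eps_j(x)+\Gamma_j(x).\]
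Now \eqref{EQN:Besov} and Step 1 give $\|f^w\|^k_{B^{s/k}_{kp,kq}}\lesssim1+\|S_f\|_{s,q}$. We apply this with $w=z$, $w=1/p$, and $w=1/(kp)$.

\emph{Step 3: regularity of $f^z$ gives flat approximation.} Let $u=f^z$ and $o_j(x)=\osc_{r,p}u(x,t_j)$. Fix $x$ and a small $\delta$. Let $R_j$ attain $o_j(x)$, and let $a^j=J_{x,t_j}R_j$. By \Cref{LEM:Spiral},
\begin{equation}\label{EQN:Dichotomy}
\gamma(a^j)\leq\delta\qquad\text{or}\qquad\|a^j\|\lesssim o_j(x).
\end{equation}
In the second case, replace $R_j$ by $0$. The local error is still $\lesssim o_j(x)$, and now every $a^j$ is dominated with $\gamma(a^j)\leq\delta$. Equivalence of norms gives $\|a^{j+1}-Ta^j\|\lesssim o_j(x)+o_{j+1}(x)$ and $\|a^0\|\lesssim\|u\|_{\LL_p(\Omega(x,1))}$.

Let $P\in\Pi_r$ be the Taylor polynomial of $|R_j|^p$ at $x$. Apply \Cref{LEM:Jets}(ii) with $F(v)=|v|^p$. It shows that $P$ is flat at $(x,t_j)$ if $\delta$ is small enough and, with \eqref{EQN:Roots}, that $\big||R_j|-P^{1/p}\big|\lesssim\Gamma(a^j)$ on $\BB(x,t_j)$. Also $\big|f^{1/p}-|R_j|\big|\leq|u-R_j|$. By \Cref{LEM:Jets}(iii),
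\[\eps_j(x)\lesssim o_j(x)+\Gamma(a^j)\lesssim2^{-jr}\|u\|_{\LL_p(\Omega(x,1))}+\sum_{l\leq j}2^{-(j-l)r}o_l(x).\]
Taking $\LL_p$ norms and using Hardy's inequality, we obtain $\|S_f\|_{s,q}\lesssim[\mu]_{s,q}$.

\emph{Step 4: two real powers.} Let $u=f^{1/p}$, $v=f^{1/(kp)}$, and
\[o_j(x)=\osc_{r,p}u(x,t_j)+\big(\osc_{1,kp}v(x,t_j)\big)^k.\]
As $s/k<1$, \eqref{EQN:Besov} bounds the $\ell_q$ norm of $(2^{js}\|o_j\|_p)_j$ by the last expression in the theorem. Let $R_j\in\Pi_r$ and the constant $c\geq0$ attain the two oscillations. For any $\delta'>0$ we have $|u-c^k|\leq\delta'c^k+C_{\delta'}|v-c|^k$, and therefore
\[\|J_{x,t_j}(R_j-c^k)\|\leq C\delta'c^k+C'_{\delta'}o_j(x).\]
If the second term is smaller than the first, then $\gamma(J_{x,t_j}R_j)\leq\delta$, provided $\delta'$ is small. Otherwise $\|J_{x,t_j}R_j\|\lesssim o_j(x)$. This is \eqref{EQN:Dichotomy}, and the rest of Step 3 applies unchanged.
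\end{proof}

\section{Transfer of approximation rates}\label{SEC:Direct}

We now show that every local scheme which reproduces polynomials yields good mixtures. Fix $r\geq1$ and set
\[n:=rp+d+1,\qquad M:=p+(p-1)(d+2n),\qquad N:=M+n+d+1.\]

\begin{definition}\label{DEF:Scheme}
A \emph{mixture scheme} of order $r$, width $h$, and constant $C_0$ consists of a $\sigma$-finite measure $\nu$ on $\{y:\dist(y,\Omega)\leq C_0h\}$, jointly measurable bumps $\phi_y(x)\geq0$, and an operator
\[AG(y)=G(y)+\sum_{0<|\alpha|<r}c_\alpha(y)h^{|\alpha|}\partial^\alpha G(y)\]
with real measurable coefficients $|c_\alpha|\leq C_0$, such that for a.e.\ $x\in\Omega$,
\begin{equation}\label{EQN:Scheme}
\int\phi_y(x)\Big\langle\frac{x-y}h\Big\rangle^{N+n}\dd\nu(y)\leq C_0,\qquad\int\phi_y(x)AP(y)\dd\nu(y)=P(x)\quad(P\in\Pi_r).
\end{equation}
Its \emph{mixtures} are the probability densities on $\Omega$ of the form $\int c(y)\phi_y\dd\nu(y)$ with $c\geq0$.
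\end{definition}

\begin{theorem}\label{THM:Direct}
There is a power of two $L=L_{\Omega,p,r,C_0}$ with the following property. For every such scheme, every probability density $f$, and every dyadic $t\in[Lh,\frac12]$, some mixture $\widetilde g$ satisfies
\[t^{-1}\W_p(f,\widetilde g)+\HH_p(f,\widetilde g)\lesssim S_f^*(t).\]
\end{theorem}

\subsection{Main Technical Lemmas}

The first lemma replaces $f$ by a smooth function that cannot decay abruptly. This substitutes for a lower bound on $f$.

\begin{lemma}\label{LEM:Regularization}
Let $t=t_j$ with $j\geq1$, and let $U=\{x:\dist(x,\Omega)<t/16\}$. There are smooth functions $0<e\leq G$ on $U$, both $n$-tempered at scale $t$, such that
\[t^{|\alpha|}|\partial^\alpha G|\lesssim G\quad(|\alpha|<r),\qquad t^r|\partial^\alpha G|\lesssim e^{1/p}G^{1/p'}\quad(|\alpha|=r),\]
and $\HH_p(f,G)^p+\int_\Omega e\lesssim S_f^*(t)^p$.
\end{lemma}

\begin{proof}
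Write $P_y=P_y^j$. Take $0\leq\psi\in C_c^\infty(\BB(0,\frac14))$ equal to $1$ on $\BB(0,\frac18)$. For $x\in U$ and $y\in\Omega$, put
\[\chi_y(x):=\frac{\psi((x-y)/t)}{\int_\Omega\psi((x-y')/t)\dd y'}.\]
By (D1), $|\partial^\alpha\chi_y|\lesssim t^{-d-|\alpha|}$. Define
\begin{align*}
e(x)&:=t^{-d}\int_\Omega\br{(x-y)/t}^{-d-1}\big(\eps_{j-1}(y)^p+\Gamma_j(y)^p+t^{rp}f(y)\big)\dd y,\\
G(x)&:=e(x)+\int_\Omega\chi_y(x)P_y(x)\dd y.
\end{align*}
Then $e$ is $(d+1)$-tempered, $t^{|\alpha|}|\partial^\alpha e|\lesssim e$, and $\int e\lesssim S_f^*(t)^p$.

Fix $x\in U$ and let $Y=\Omega(x,t/4)$, so that $|Y|\asymp t^d$. For $y\in Y$ and $y'\in\Omega(y,t)$, the polynomial $P^{j-1}_{y'}$ is flat at $(y,t)$, whence $\eps_j(y)\lesssim\eps_{j-1}(y')$. Averaging over $y'$ gives $\eps_j(y)^p\lesssim e(x)$ for all $y\in Y$. Choose $y_0\in Y$ with $\Gamma_j(y_0)^p\lesssim e(x)$, and set $P=P_{y_0}$. For $y\in Y$, both $P_y$ and $P$ are flat at $(y,t/2)$. By \Cref{LEM:Distances},
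\begin{equation}\label{EQN:Neighbors}
|P_y^{1/p}-P^{1/p}|\lesssim\eps_j(y)+\eps_j(y_0)\lesssim e(x)^{1/p}\quad\text{on }\BB(y,t/2)\supset\BB(x,t/4).
\end{equation}
Since $G(x)-e(x)$ is an average of the numbers $P_y(x)$, $y\in Y$, it follows that
\begin{equation}\label{EQN:GClose}
|G(x)^{1/p}-P_y(x)^{1/p}|\lesssim e(x)^{1/p},\qquad y\in Y.
\end{equation}
For $x\in\Omega$ this gives
\[|f(x)^{1/p}-G(x)^{1/p}|^p\lesssim e(x)+t^{-d}\int_Y|f(x)^{1/p}-P_y(x)^{1/p}|^p\dd y.\]
Integrating, we get $\HH_p(f,G)^p\lesssim\int e+S_f(t)^p\lesssim S_f^*(t)^p$.

Next, \eqref{EQN:GClose} and \Cref{LEM:Jets}(i) show that $P_y\lesssim G(x)$ on $\BB(y,t)$ for $y\in Y$. By \eqref{EQN:Roots} and \eqref{EQN:Neighbors}, $|P_y-P|\lesssim e(x)^{1/p}G(x)^{1/p'}$ on $\BB(x,t/4)$. Differentiate the identity $G-P=e+\int\chi_y(P_y-P)\dd y$ at $x$ and use equivalence of norms on $\Pi_r$. We find
\[t^{|\alpha|}|\partial^\alpha(G-P)(x)|\lesssim e(x)^{1/p}G(x)^{1/p'},\qquad|\alpha|\leq r.\]
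Both derivative bounds follow.

It remains to show that $G$ is tempered. Let $k=rp$ and $\gamma=\gamma(J_{y_0,t}P)$. Then $\gamma^kP(y_0)=\Gamma_j(y_0)^p\lesssim e(x)$, so
\[t|\nabla G(x)|\lesssim e(x)^{1/p}G(x)^{1/p'}+\gamma P(y_0)\lesssim e(x)^{1/k}G(x)^{1-1/k}.\]
That is, $t|\nabla G^{1/k}|\lesssim e^{1/k}$ on $U$. By (D2), any $x,x'\in U$ are joined in $U$ by a path of length $\lesssim t\ell$, where $\ell=\br{(x-x')/t}$. On this path $e\lesssim\ell^{d+1}e(x)$. Hence
\[G(x')^{1/k}\leq G(x)^{1/k}+C\ell^{1+(d+1)/k}e(x)^{1/k},\]
and so $G(x')\lesssim\ell^nG(x)$.
\end{proof}

The second lemma bounds the cost of transport onto a single bump with polynomial tails.

\begin{lemma}\label{LEM:Transport}
Let $x_0\in\Omega$, $t\leq1$, and $w(x)=\br{(x-x_0)/t}$. Suppose that $bw^{-N-n}\lesssim\tau\lesssim bw^{-N+n}$ on $\Omega$ for some $b>0$. Then $\int_\Omega w^M\tau\lesssim\int_\Omega\tau$, and every $\rho\geq0$ on $\Omega$ with the same integral as $\tau$ satisfies
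\[\W_p(\rho,\tau)^p\lesssim t^pI,\qquad I:=\int_\Omega w^M|\rho^{1/p}-\tau^{1/p}|^p.\]
The constants do not depend on $b$.
\end{lemma}

\begin{proof}
By (D1) and $N-n-M>d$, both $\int w^M\tau$ and $\int\tau$ are comparable to $bt^d$. We normalize $\int\tau=1$. For $p=1$ the claim follows from \eqref{EQN:TV}, so let $p>1$.

Write $\rho=v\tau$, and put $\theta=\int(v-2)_+\tau\leq1$ and $\widetilde v=\min\{v,2\}+\theta$. Then $\widetilde v\tau$ is a probability density. Since $(v-2)_+\lesssim|v^{1/p}-1|^p$, we have $\theta\lesssim I$, and \eqref{EQN:TV} gives $\W_p(\rho,\widetilde v\tau)^p\lesssim t^pI$. Moreover $|\widetilde v-1|^p\lesssim|v^{1/p}-1|^p+\theta$, so
\begin{equation}\label{EQN:Truncated}
\int w^M|\widetilde v-1|^p\tau\lesssim I.
\end{equation}

Let $u\in C_c^\infty(\R^d)$, and let $c$ be its mean on $\Omega(x_0,t)$. By (D1) and (D3), for $l\geq0$,
\[\int_{\Omega(x_0,2^lt)}|u-c|^{p'}\lesssim2^{ld}\inf_{c'}\int_{\Omega(x_0,2^lt)}|u-c'|^{p'}\lesssim2^{l(d+p')}t^{p'}\int_{\Omega(x_0,C2^lt)}|\nabla u|^{p'}.\]
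Multiply by $2^{-l(d+p'+N+n)}$ and sum over $l$. Since $M/(p-1)=d+p'+2n$, this yields
\[\int|u-c|^{p'}w^{-M/(p-1)}\tau\lesssim bt^{p'}\int_\Omega|\nabla u|^{p'}w^{-N-n}\lesssim t^{p'}\int|\nabla u|^{p'}\tau.\]
H\"older's inequality and \eqref{EQN:Truncated} now give
\[\Big|\int u(\widetilde v-1)\tau\Big|=\Big|\int(u-c)(\widetilde v-1)\tau\Big|\lesssim tI^{1/p}\|\nabla u\|_{\LL_{p'}(\tau)}.\]
By \Cref{LEM:Dynamic}, $\W_p(\widetilde v\tau,\tau)\lesssim tI^{1/p}$, and the triangle inequality finishes the proof.
\end{proof}

\subsection{Proof of the direct theorem}\label{SEC:DirectProof}

\begin{proof}[Proof of \Cref{THM:Direct}]
\emph{Step 1: Hellinger approximation.} Take $G$ and $e$ from \Cref{LEM:Regularization}. If $L$ is large, then $\nu$ is carried by $U$, and $|AG-G|\leq CG/L\leq G/2$. Thus
\[g(x):=\int\phi_y(x)AG(y)\dd\nu(y)\]
has positive coefficients.

Fix $x\in\Omega$, and let $Q_x\in\Pi_r$ be the Taylor polynomial of $G$ at $x$. The function $e^{1/p}G^{1/p'}$ is $n$-tempered. Integrating the bound on the $r$-th derivatives of $G$ repeatedly along a path from $x$ to $y\in U$ of length $\lesssim t\br{(x-y)/t}$, we get
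\[t^{|\alpha|}|\partial^\alpha(G-Q_x)(y)|\lesssim\br{(x-y)/t}^{n+r}e(x)^{1/p}G(x)^{1/p'},\qquad|\alpha|<r.\]
Since $h\leq t$ and $r\leq N$, \eqref{EQN:Scheme} gives
\[|g(x)-G(x)|=\Big|\int\phi_y(x)A(G-Q_x)(y)\dd\nu(y)\Big|\lesssim e(x)^{1/p}G(x)^{1/p'}.\]
By \eqref{EQN:Roots}, $|g^{1/p}-G^{1/p}|^p\lesssim e$. Hence $\HH_p(f,g)\lesssim S_f^*(t)$.

\emph{Step 2: splitting $g$ into bumps with polynomial tails.} Let $\{x_k\}$ be a maximal $t$-separated subset of $\Omega$. Put $w_k(x)=\br{(x-x_k)/t}$ and $\theta_k=w_k^{-N}/\sum_lw_l^{-N}$, so that $\theta_k\asymp w_k^{-N}$ on $U$. Then $g=\sum_kg_k$, where
\[g_k(x):=\int\phi_y(x)\theta_k(y)AG(y)\dd\nu(y).\]
The function $\theta_kG$ is $(N+n)$-tempered. By \eqref{EQN:Scheme}, $\phi_y(x)\dd\nu(y)$ is a probability measure under which $\br{(x-y)/t}^{N+n}$ has mean at most $C_0$. By Jensen's inequality, its reciprocal has mean at least $1/C_0$. Therefore
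\begin{equation}\label{EQN:Pieces}
g_k\asymp Gw_k^{-N}\quad\text{and}\quad g\asymp G\qquad\text{a.e. on }\Omega.
\end{equation}
In particular, every positive multiple of $g_k$ satisfies the hypothesis of \Cref{LEM:Transport} with $x_0=x_k$.

\emph{Step 3: reweighting.} Set
\[f_k:=\frac{g_k}{g}f,\qquad a_k:=\frac{\int_\Omega f_k}{\int_\Omega g_k},\qquad\widetilde g:=\sum_ka_kg_k.\]
Then $\int_\Omega\widetilde g=1$, and $\widetilde g$ is a mixture with coefficient $AG\sum_ka_k\theta_k$. This coefficient is finite at some point by \eqref{EQN:Pieces}, hence everywhere by temperedness. By the first assertion of \Cref{LEM:Transport},
\[\int w_k^M|g_k^{1/p}-(a_kg_k)^{1/p}|^p\lesssim|1-a_k^{1/p}|^p\int g_k=\big|\|g_k^{1/p}\|_p-\|f_k^{1/p}\|_p\big|^p\leq\HH_p(f_k,g_k)^p.\]
Using subadditivity, \Cref{LEM:Transport}, and then this estimate, we obtain
\begin{align*}
t^{-p}\W_p(f,\widetilde g)^p+\HH_p(f,\widetilde g)^p&\lesssim\sum_k\int_\Omega w_k^M|f_k^{1/p}-(a_kg_k)^{1/p}|^p\\
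&\lesssim\sum_k\int_\Omega w_k^M|f_k^{1/p}-g_k^{1/p}|^p\\
&=\int_\Omega\Big(\sum_kw_k^M\frac{g_k}g\Big)|f^{1/p}-g^{1/p}|^p.
\end{align*}
By \eqref{EQN:Pieces}, the sum in parentheses is $\lesssim\sum_kw_k^{M-N}\lesssim1$. Step 1 completes the proof.
\end{proof}

\section{Approximation classes}\label{SEC:Classes}

For a family of classes $\cM_h$, we let $E_\mu(h)$ denote either of the errors
\[h^{-1}\dist(\mu,\cM_h)_{\W_p}\qquad\text{or}\qquad\dist(\mu,\cM_h)_{\HH_p}.\]
Every statement about $E_\mu$ holds for both choices.

We first check that the classes of this section contain the mixtures of a scheme. Let $\phi$ be a probability density with a finite moment of order $N+n$, and let $\phi_h=h^{-d}\phi(\cdot/h)$. On $\Pi_r$, convolution with $\phi_h$ is a polynomial in $h\partial$ with constant term $1$. So it has an inverse $A$ of the form in \Cref{DEF:Scheme}. Thus the bumps $\phi_h(\cdot-y)$, with Lebesgue measure $\nu$, form a scheme of order $r$ on $\R^d$.

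Suppose now that $\phi$ is bounded, compactly supported, and satisfies the Strang--Fix conditions of order $r$. This means that $\partial^\alpha\widehat\phi(k)=0$ for $k\in\Z^d\setminus\{0\}$ and $|\alpha|<r$, where $\widehat\phi(\xi)=\int\phi(x)e^{-2\pi\ii x\cdot\xi}\dd x$. Poisson summation gives $\sum_kP(k)\phi(\cdot-k)=P*\phi$ a.e.\ for $P\in\Pi_r$ \cite{SF}. We may therefore take $\nu$ to be $h^d$ times the counting measure on a translate of $h\Z^d$. On a domain we keep only the bumps that meet $\Omega$.

In all these cases $E_\mu(h)\lesssim1$ for $\frac1{4L}\leq h\leq1$. This is trivial on a bounded domain. On $\R^d$, move $\mu$ to the nearest centers and convolve with $\phi_h$. For smaller $h$ we apply \Cref{THM:Direct} with $Lh\leq t<2Lh$. By \Cref{THM:Local}, for $0<s<r$,
\begin{equation}\label{EQN:Jackson}
\|E_\mu\|_{s,q}\lesssim[\mu]_{s,q},\qquad\text{and}\qquad E_\mu(h)\lesssim[\mu]_{s,\infty}h^s\quad(0<h\leq1).
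\end{equation}

\subsection{B-splines, pixels, and Voronoi cells}

Let $\beta_m$ be the $m$-fold convolution of the indicator of $[0,1)^d$. For $a\in\{0,\frac12\}^d$, let $\cM_{h,a}$ consist of the probability densities on $\Omega$ of the form $\sum_{k\in\Z^d}c_k\beta_m(\cdot/h-k-a)$ with $c_k\geq0$. Let $E_{\mu,a}$ be the corresponding error.

\begin{theorem}\label{THM:Splines}
Let $0<s<m$. Every probability measure $\mu$ on $\overline\Omega$ satisfies
\[1+\big\|\max_aE_{\mu,a}\big\|_{s,q}\asymp[\mu]_{s,q}.\]
\end{theorem}

\begin{proof}
Since $\beta_m$ satisfies the Strang--Fix conditions of order $m$, the upper bound is \eqref{EQN:Jackson} with $r=m$.

For the lower bound, take $r=d(m-1)+1\geq m$, and let $g_a\in\cM_{h,a}$ be arbitrary. Given $x\in\Omega$, choose $a$ so that every coordinate of $x/h-a$ is at distance at least $\frac14$ from $\Z$. On the open cell of this grid that contains $x$, each B-spline is either zero or a strictly positive polynomial in $\Pi_r$. After rescaling, there are finitely many such polynomials, and $x$ lies in a fixed compact subset of the open cell. So there is an integer $l\geq2$, depending only on $d$ and $m$, such that all of them are flat at $(x,2^{-l}h)$.

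The coefficients of $g_a$ are nonnegative. Hence $g_a$ agrees on $\Omega(x,2^{-l}h)$ with a polynomial that is flat at $(x,2^{-l}h)$. By \Cref{LEM:Distances}(i), after taking infima over the $g_a$,
\begin{equation}\label{EQN:SplineInverse}
V_\mu(2^{-l}h)\leq\sum_a\inf_{g_a}\|\omega_{\cdot,2^{-l}h}(\mu,g_a)\|_p\lesssim\max_aE_{\mu,a}(h).
\end{equation}
Since $V_\mu\lesssim1$ at the first $l$ scales, \Cref{THM:Local} gives the result.
\end{proof}

For $m=1$, these classes correspond to the pixel model of \cite{HK}, and we can also treat the endpoint.

\begin{corollary}\label{COR:Pixels}
Let $m=1$ and $p>1$. Then $\max_a\dist(\mu,\cM_{h,a})_{\W_p}=O(h^2)$ if and only if $\mu=f\dd x$ with $f^{1/p}\in\W^{1,p}(\Omega)$. For $p=2$, this says that the Fisher information $4\int_\Omega|\nabla\sqrt f|^2$ is finite.
\end{corollary}

\begin{proof}
Take $r=1$. Then $\Gamma_j=0$ and $S_f(t)=\|\osc_{1,p}f^{1/p}(\cdot,t)\|_p$. By \Cref{THM:Direct}, \eqref{EQN:SplineInverse}, and \Cref{PROP:Campanato}, the stated rate holds if and only if $\mu$ has a density with $S_f(t_j)=O(t_j)$. By (D3), this is so when $u=f^{1/p}\in\W^{1,p}(\Omega)$. Conversely, a mollification $u_t$ at scale $t$ satisfies $t|\nabla u_t(x)|\lesssim\osc_{1,p}u(x,t)$ whenever $\BB(x,t)\subset\Omega$. Weak compactness then gives $\nabla u\in\LL_p(\Omega)$.
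\end{proof}

\begin{remark}
The indicators of the Voronoi cells of any discrete set $X$ form a scheme of order $1$ whose width is the mesh norm $h_X$. Hence, for $0<s<1$ and small $h_X$, the best density that is constant on these cells has $\W_p$ error $\lesssim h_X^{1+s}\|f^{1/p}\|_{B^s_{p,\infty}(\Omega)}$. This improves the general bound $2h_X$ of \cite{HK}, and needs neither separation of $X$ nor a lower bound on $f$.
\end{remark}

\subsection{Shift-invariant spaces}

In the rest of this section $\Omega=\R^d$ unless stated otherwise. The errors are then invariant under dilation: $S_{g_h}(ht)=S_g(t)$ and $V_{g_h}(ht)=V_g(t)$, where $g_h=h^{-d}g(\cdot/h)$.

\begin{theorem}\label{THM:Ladder}
Let $\phi$ be a bounded, compactly supported probability density satisfying the Strang--Fix conditions of order $m$, with $\phi^z\in B^\sigma_{p,\infty}(\R^d)$. Let $\cM_h$ consist of the countable convex combinations of $\phi_h(\cdot-hk)$, $k\in\Z^d$. If $0<s<\min\{m,\sigma\}$, then every probability measure $\mu$ satisfies
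\[1+\|E_\mu\|_{s,q}\asymp[\mu]_{s,q}.\]
\end{theorem}

\begin{proof}
Take $r=m$. The upper bound is \eqref{EQN:Jackson}. For the lower bound, decrease $\sigma$ so that $s<\sigma<m$. Write $\phi^k=\phi(\cdot-k)$, $Q=[0,1]^d$, and $Q^*=(-1,2)^d$. Let $K$ be the finite set of $k$ for which the support of $\phi^k$ meets $Q^*$. Fix a power of two $\Lambda\geq4$ such that $\BB(y,\Lambda/2)$ contains $Q^*$ and all these supports whenever $y\in Q$. We claim the Bernstein inequality
\begin{equation}\label{EQN:Bernstein}
S_g(\lambda)\lesssim\lambda^\sigma V_g(\Lambda),\qquad g\in\cM_1,\quad\lambda\leq1\text{ dyadic}.
\end{equation}

Let $g=\sum c_k\phi^k$ with $c_k\geq0$. Fix $y\in Q$ and $P$ flat at $(y,\Lambda)$, and put $\omega=\omega_{y,\Lambda}(g,P)$. It suffices to find polynomials $\widetilde P_x$, flat at $(x,\lambda)$, with
\begin{equation}\label{EQN:LocalBernstein}
\int_Q\eta_{x,\lambda}(g,\widetilde P_x)^p\dd x\lesssim\lambda^{\sigma p}\omega^p.
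\end{equation}
Indeed, we can then minimize over $P$, integrate over $y\in Q$, and sum over the integer translates of $Q$.

Let $P_{k,x}$ be a strong minimizer for $\phi^k$ at $(x,\lambda)$, with error $e_k(x)$. \Cref{THM:Local} gives $\|e_k\|_p\lesssim\lambda^\sigma$. By \eqref{EQN:MinimizerSize}, $\|J_{x,\lambda}P_{k,x}\|\lesssim1$. Let $\delta>0$ be a small constant.

Suppose first that $\omega\geq\delta P(y)^{1/p}$. Then $\sum_{k\in K}c_k\lesssim\omega^p$ by \Cref{LEM:Distances}(ii). The polynomial $\widetilde P_x=\sum_{k\in K}c_kP_{k,x}$ is flat at $(x,\lambda)$, and subadditivity gives $\eta_{x,\lambda}(g,\widetilde P_x)^p\leq\sum_{k\in K}c_ke_k(x)^p$. So \eqref{EQN:LocalBernstein} holds.

Otherwise, by homogeneity, we may assume $P(y)=1$ and $\omega<\delta$. By the Strang--Fix conditions, $(g-P)|_{Q^*}$ lies in the span of the $\phi^k|_{Q^*}$, $k\in K$. Testing against Lipschitz functions that vanish outside $Q^*$ defines a norm on this finite-dimensional space. So \Cref{LEM:Distances}(ii) gives a representation
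\[g-P=\sum_{k\in K}v_k\phi^k\quad\text{on }Q^*,\qquad v_k\in\R,\quad|v_k|\lesssim\omega.\]
For $x\in Q$, the polynomial $P$ is flat at $(x,\Lambda/2)$, and $\lambda\leq\Lambda/4$. Thus its jet $a$ at $(x,\lambda)$ has $a_0\geq\frac23$ and $|a_\alpha|\leq a_0/2$ for $\alpha\neq0$. If $\delta$ is small, it follows that $\widetilde P_x=P+\sum_{k\in K}v_kP_{k,x}$ is flat at $(x,\lambda)$ and is at least $\frac13$ on $\BB(x,\lambda)$. On that ball, two applications of \eqref{EQN:Roots} give
\[|g^{1/p}-\widetilde P_x^{1/p}|\lesssim|g-\widetilde P_x|\lesssim\omega\sum_{k\in K}|(\phi^k)^{1/p}-P_{k,x}^{1/p}|.\]
This proves \eqref{EQN:LocalBernstein}, and hence \eqref{EQN:Bernstein}.

Now rescale \eqref{EQN:Bernstein} to $g\in\cM_h$, use \eqref{EQN:Stability} on both sides, and take the infimum over $g$. We get
\[V_\mu(\lambda h)\leq C_1\lambda^\sigma V_\mu(\Lambda h)+C_\lambda E_\mu(h),\]
where $C_1$ does not depend on $\lambda$. Fix $\lambda$ with $C_1\lambda^{\sigma-s}\Lambda^s\leq\frac12$, and write $\Lambda/\lambda=2^l$. Taking $h=t_j/\Lambda$, we see that the numbers $d_j=2^{js}V_\mu(t_j)$ satisfy
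\[d_{j+l}\leq\tfrac12d_j+C2^{js}E_\mu(t_j/\Lambda).\]
Since $d_j\lesssim1$ for $j<l$, this gives $\|V_\mu\|_{s,q}\lesssim1+\|E_\mu\|_{s,q}$. We conclude by \Cref{THM:Local}.
\end{proof}

\begin{remark}
The restriction involving $\sigma$ is needed. A univariate B-spline is piecewise polynomial, of class $C^{m-2}$, and positive inside its support, and it behaves like $x_+^{m-1}$ at the ends. From \eqref{EQN:Besov} one finds that $\beta_m^z\in B^\sigma_{p,\infty}$ exactly for $\sigma\leq m/p$. On the other hand, the refinement equation has positive coefficients, so $\beta_m\in\cM_h$ for every dyadic $h\leq1$.
\end{remark}

\subsection{Gaussian and other location mixtures}

For a probability density $\phi$, let $\cG_h(\phi)$ consist of all densities $\nu*\phi_h$, where $\nu$ is a probability measure on $\R^d$. Here $E_\mu$ refers to these classes.

\begin{theorem}\label{THM:Kernels}
Let $s,\sigma>0$.
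\begin{enumerate}[(i)]
\item If $\phi$ has finite moments of all orders, then $E_\mu(h)\lesssim[\mu]_{s,\infty}h^s$ for $0<h\leq1$.
\item If $\phi^z\in B^\sigma_{p,\infty}(\R^d)$ and $E_\mu(h)=O(h^s)$, then $[\mu]_{s',\infty}<\infty$ for $s'=s\sigma/(1+s+\sigma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is \eqref{EQN:Jackson} with any $r>s$. For (ii), take $r>\sigma$ and dyadic $t\leq h\leq1$. Let $P_x$ be a strong minimizer for $\phi_h$ at $(x,t)$, and let $g=\nu*\phi_h$. The polynomial $\int P_{x-y}(\cdot-y)\dd\nu(y)$ is well defined by \eqref{EQN:MinimizerSize}, and it is flat at $(x,t)$. Subadditivity, Fubini's theorem, and \Cref{THM:Local} give
\[S_g(t)\leq S_{\phi_h}(t)=S_\phi(t/h)\lesssim(t/h)^\sigma.\]
By \eqref{EQN:Stability}, $V_\mu(t)=O\big((t/h)^\sigma+h^{1+s}/t\big)$. Choosing $h\asymp t^{(1+\sigma)/(1+s+\sigma)}$ gives $V_\mu(t)=O(t^{s'})$, and \Cref{THM:Local} applies.
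\end{proof}

Put $s_p(\mu):=\sup\{s>0:[\mu]_{s,\infty}<\infty\}$, with $\sup\emptyset=0$.

\begin{corollary}\label{COR:Gaussian}
Let $\varphi$ be the standard Gaussian density and $\cG_h=\cG_h(\varphi)$. Every probability measure $\mu$ on $\R^d$ satisfies
\[\liminf_{h\to0}\frac{\log\dist(\mu,\cG_h)_{\W_p}}{\log h}=1+s_p(\mu),\qquad\liminf_{h\to0}\frac{\log\dist(\mu,\cG_h)_{\HH_p}}{\log h}=s_p(\mu).\]
\end{corollary}

\begin{proof}
The choice $\nu=\mu$ shows that $E_\mu$ is bounded. Since $\varphi^z$ is a Schwartz function, both parts of \Cref{THM:Kernels} apply, with $\sigma$ arbitrarily large.
\end{proof}

For Gaussians, the inverse theorem cannot reach the endpoint.

\begin{proposition}\label{PROP:Endpoint}
For every $s>0$ there is a probability measure $\mu$ on $\R$ with $\dist(\mu,\cG_h)_{\W_p}=O(h^{1+s})$ and $\dist(\mu,\cG_h)_{\HH_p}=O(h^s)$, but $[\mu]_{s,\infty}=\infty$.
\end{proposition}

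The proof is in Appendix~\ref{APP:Endpoint}.

\subsection{Examples}\label{SEC:Examples}

\subsubsection{Densities bounded above and below}
Let $\Omega$ be bounded and $0<c\leq f\leq C$. Then $f$ and $f^z$ are smooth functions of each other. Composition with a smooth function preserves $B^s_{p,q}(\Omega)\cap\LL_\infty(\Omega)$ \cite[Chapter 5]{RS}. So in this case our condition is simply $f\in B^s_{p,q}(\Omega)$.

\subsubsection{Zeros and poles}
Let $x'=(x_1,\dots,x_l)$ with $1\leq l\leq d$. Let $f$ be proportional to $|x'|^ae^{-|x|^2}$, where $a>-l$ and $a\neq0$, and take $r>(a+l)/p$. The factor $|x'|^{az}$ is homogeneous of nonreal degree, so it is not a polynomial. Hence, for small $t$, we have $\osc_{r,p}f^z(x,t)\gtrsim t^{a/p}$ when $|x'|\leq t/2$ and $|x|\leq1$. Everywhere, the oscillation is at most $t^r(t+|x'|)^{a/p-r}$ times a rapidly decreasing function of $x$. Its $\LL_p$ norm is therefore comparable to $t^{(a+l)/p}$, and
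\[s_p(f)=\frac{a+l}p.\]
The formula has no exception at positive even integers $a$, although $f$ is then entire. The case $d=l=1$, $a=4$, $p=2$ is the example from the introduction.

\subsubsection{Moment conditions on logarithmic derivatives}
Suppose that $f>0$ has at each $x$ a Taylor polynomial $Q_x$ of degree less than $s$, with $|f(y)-Q_x(y)|\leq K(x)|y-x|^s$ for $|y-x|\leq1$. Put
\[\ell:=\max\Big\{(K/f)^{1/s},\ \max_{0<|\alpha|<s}(|\partial^\alpha f|/f)^{1/|\alpha|}\Big\}.\]
Where $4dt\ell(x)\leq1$, the polynomial $Q_x$ is flat at $(x,t)$ and $\eta_{x,t}(f,Q_x)^p\lesssim f(x)(t\ell(x))^{sp}$. Elsewhere, the zero polynomial satisfies the same bound. Thus
\[[f]_{s,\infty}^p\lesssim1+\int\ell^{sp}f.\]
For $p=2$, the hypothesis of \cite[Theorem 3]{STG} requires $\int\ell^{2s+\eps}f<\infty$ for some $\eps>0$. For positive densities, \Cref{THM:Kernels}(i) therefore recovers their Hellinger rate with $\eps=0$, and adds the Wasserstein rate $h^{1+s}$.

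\section{Conclusion}

We have shown that approximation of a measure by mixtures in $\W_p$ is governed by approximation of the single function $f^{1/p+\ii}$ in $\LL_p$.

\begin{enumerate}
\item \textbf{A direct theorem without density bounds (\Cref{THM:Local,THM:Direct}).} Besov regularity $s$ of this function gives the rate $h^{1+s}$ for every mixture scheme of order greater than $s$.

\item \textbf{Exact approximation classes (\Cref{THM:Splines,THM:Ladder,COR:Pixels}).} For B-splines and shift-invariant spaces, the condition is also necessary in the stated ranges, with equivalent norms. The Wasserstein and Hellinger classes coincide after a shift of one order.

\item \textbf{Gaussian mixtures (\Cref{COR:Gaussian,PROP:Endpoint}).} The same function determines the approximation exponent of every measure.
\end{enumerate}

We have not described the exact endpoint class for Gaussians, which can be strictly larger than the Besov class. Our inverse theorems also rely on nonnegative weights and a common width. They do not cover nonnegative splines with signed coefficients, or $N$-term mixtures whose widths are free.

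\appendix

\section{Proof of Proposition \ref{PROP:Endpoint}}\label{APP:Endpoint}

For a small constant $c>0$, put $b_j=c\,j^{s/2}2^{-j(1+s)}$ and
\[f_J(x):=\varphi(x)+\sum_{j=1}^Jb_j\frac{\mathrm d}{\mathrm dx}\big(e^{-x^2}\sin(2^jx)\big),\qquad f:=\lim_{J\to\infty}f_J.\]
The $j$-th term has integral zero and is bounded by $C2^jb_j\varphi$. So $f$ and $f_J$ are probability densities comparable to $\varphi$. By \eqref{EQN:Roots} and \Cref{LEM:Dynamic} (using $\W_1\leq\W_2$ if $p=1$),
\begin{equation}\label{EQN:Tails}
\HH_p(f,f_J)\lesssim J^{s/2}2^{-Js},\qquad\W_p(f,f_J)\lesssim J^{s/2}2^{-J(1+s)}.
\end{equation}

Let $h\leq\frac12$ and $\theta=1-2h^2$. We have $\varphi=\varphi_{\sqrt{1-h^2}}*\varphi_h$. Completing the square shows that $e^{-x^2+\ii\xi x}=u_\xi*\varphi_h$, where
\[u_\xi(x)=\theta^{-1/2}\exp\big((-x^2+\ii\xi x+h^2\xi^2/2)/\theta\big).\]
For $\xi\geq1$ we have $|u_\xi'|\lesssim\xi e^{h^2\xi^2}\varphi_{\sqrt{1-h^2}}$. Hence $f_J\in\cG_h$ as soon as $\sum_{j\leq J}2^jb_je^{h^24^j}$ is sufficiently small.

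For small $h$, let $J$ be the largest integer with $h^24^J\leq sJ/2$. Since $4^j/j$ increases, $h^24^j\leq sj/2$ for $1\leq j\leq J$. The sum is then at most $c\sum_jj^{s/2}(\sqrt e/2)^{js}$, which is small when $c$ is. Thus $f_J\in\cG_h$. As $2^{-J}J^{1/2}\asymp h$, \eqref{EQN:Tails} gives both rates.

Finally, suppose $[f]_{s,\infty}<\infty$, and take $r>s$. Since $f$ is bounded, \eqref{EQN:Roots}, \eqref{EQN:MinimizerSize}, and \Cref{THM:Local} give $\|\osc_{r,p}f(\cdot,t_j)\|_p\lesssim S_f(t_j)=O(t_j^s)$. So $f\in B^s_{p,\infty}(\R)$. The function $e^{-x^2}\cos(2^jx)$ has norm $O(2^{-js})$ in $B^{-s}_{p',1}(\R)$, and therefore
\[\int f(x)e^{-x^2}\cos(2^jx)\dd x=O(2^{-js}).\]
But the $j$-th term of the series contributes a quantity comparable to $2^jb_j=c\,j^{s/2}2^{-js}$. All other terms together contribute $O(e^{-c'4^j})$ for some $c'>0$. This is a contradiction. \hfill\qedsymbol

\end{document}
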